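# Robust Subspace Tracking from a Known Start: Windowed Message Passing Is Asymptotically Bayes-Optimal under Sparse Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust subspace tracker needs the subspace to recognize outliers, and must recognize outliers to update the subspace. We ask how much accuracy an online algorithm must lose against the Bayes filter, which has unlimited memory and computation. In our model, the $n$ rows of the basis move as independent copies of a stationary, mixing Markov process. Each frame reveals a fixed number $m\ge2$ of randomly chosen entries, with Gaussian noise and signal-independent outliers of an arbitrary law. The model and the initial basis are known. We prove that, for every $\epsilon>0$, sliding-window belief propagation comes within $\epsilon$ of the Bayes filter at every fixed time as $n\to\infty$. The number of message updates per frame depends on neither $n$ nor the elapsed time. No bound is imposed on the fixed rank, noise level, outlier rate or speed of motion. The result follows from a forecasting theorem that holds for every observation channel with a density and finite mutual information.

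**Index Terms**

Robust subspace tracking, missing data, outliers, Bayes filter, belief propagation, threshold saturation.

## I. Introduction

Subspace tracking follows a moving $r$-dimensional subspace of $\mathbb R^n$ through a stream of data vectors, or frames. In array processing and video analysis, the frames are often incomplete, and some observed entries are grossly wrong.

The PETRELS-ADMM algorithm of Thanh, Dung, Linh Trung and Abed-Meraim [1] treats both defects in two stages. It locates the outliers of a new frame using the previous subspace estimate. It then freezes this decision and updates the rows of the basis in parallel. The analysis in [1] concerns stationary points of an expected loss. It leaves open how close any online tracker can come to the best accuracy that the data allow.

Under a stochastic model, that accuracy belongs to the Bayes filter, whose direct evaluation integrates over all $nr$ entries of the basis. In static low-rank estimation, efficient algorithms are believed to fall short of the Bayes estimator throughout whole parameter regions [2]. We show that no such region exists for tracking from a known start under sparse random sampling. It suffices to keep the decisions about each frame soft and to revise them a bounded number of times before freezing them.

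### A. Related Works

GROUSE [3] and PETRELS [4] track from incomplete frames, and GRASTA [5] also handles outliers. Table I lists representative guarantees. Their models differ from ours, so our result does not contain them.

**TABLE I: Guarantees for subspace tracking**

| Work | Motion analyzed | Missing data | Outliers | Guarantee |
|---|---|---|---|---|
| Thanh et al. [1] | None (i.i.d. data) | ✓ | ✓ | Stationary point |
| Narayanamurthy et al. [6] | Piecewise constant | ✓ | ✓ | Recovery under sufficient conditions |
| Wang et al. [7] | None | ✓ | ✗ | Limiting error of three algorithms |
| Bienstock et al. [8] | Bounded drift | ✗ | ✗ | Minimax rate bounds |
| This report | Markov, known start | ✓ | ✓ | Asymptotically within $\epsilon$ of the best estimator |

Manoel et al. [9] study streaming inference of a fixed signal and characterize the optimum among procedures that retain only marginals. Belief propagation (BP) has been used for filtering [10] and for dynamic community detection, where its optimality is predicted by the cavity method [11]. Proofs that BP is optimal on sparse graphs have generally needed special structure, as in the Ising model [12].

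The closest ideas come from coding theory. Spatial coupling raises the BP threshold of suitably designed binary codes to the optimal threshold [13], [14], and has a similar effect in compressed sensing [15]. From this literature we borrow the ordering of messages by degradation, the comparison of a profile with its shift [14], windowed decoding [16], and information accounting in the spirit of the area theorem [17]. In tracking, the motion supplies the coupling and the initial basis supplies the seed.

### B. Contributions

- Under the assumptions of Section II, we prove that an online tracker asymptotically matches the Bayes filter in basis error and subspace error, to any prescribed accuracy. Under a mild further condition, it also locates outliers as well as the Bayes filter does (Theorem 1).
- We prove the underlying forecasting statement for general state spaces and observation channels (Theorem 2). It requires no convexity or weak-interaction condition and excludes no parameter values.

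BP itself is standard. What is new, to our knowledge, is its optimality in this generality, with one window that serves at all times.

### C. Report organization

Section II gives the model, Section III the algorithm and Section IV the analysis. Section V concludes. The remaining proofs are in the Appendix.

### D. Notations

We write $I$ for mutual information, $H$ for entropy and $\mathrm{TV}$ for total variation distance. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{L^2}$ is the root mean square. The path of a process $u$ on $[s,t]$ is $u_{[s,t]}$.

## II. Problem Formulation

### A. Robust Subspace Tracking

Let $\mathbf U(t)\in\mathbb R^{n\times r}$ have rows $u_1(t),\dots,u_n(t)$. Frames arrive at the points of a Poisson process of rate $n/m$. Frame $a$ has a time $t_a$ and a uniformly random list $\partial a$ of $m$ distinct coordinates. Times and lists are independent of $\mathbf U$. The frame reveals

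$$y_a=\mathbf U_{\partial a}(t_a)\,\mathbf w_a+\mathbf n_a+\mathbf s_a\in\mathbb R^m, \tag{1}$$

where $\mathbf w_a$ holds the coefficients, $\mathbf n_a$ the noise and $\mathbf s_a$ the outliers. All other entries are missing. Each coordinate is thus observed once per unit time on average.

The data $\mathcal D_\tau$ consist of $\mathbf U(0)$ and the set $\mathcal Y_\tau$ of all triples $(t_a,\partial a,y_a)$ with $t_a\le\tau$. The *Bayes filter* is the conditional law of $\mathbf U(\tau)$ given $\mathcal D_\tau$. A *test frame* is one additional frame at time $\tau$ on coordinates $1,\dots,m$. Its output is denoted by $y^*$.

### B. Assumptions

**(A-1)** The rows are independent copies of a stationary, time-homogeneous Markov process $u$ on a Polish space, with marginal $\pi$. Its paths are right-continuous with left limits. It is mixing:
$$\beta(L):=\mathrm{TV}\big(\mathrm{Law}(u(0),u(L)),\,\pi\otimes\pi\big)\to0\quad\text{as }L\to\infty.$$

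**(A-2)** Given the rows, times and lists, the outputs are independent. Each $y_a$ has a density $\kappa(\cdot\mid(u_i(t_a))_{i\in\partial a})$ with respect to a fixed measure on a standard Borel space. For independent inputs of law $\pi$,
$$I_0:=I(u_1,\dots,u_m;y)<\infty.$$

**(A-3)** The tracker knows $\mathbf U(0)$, the law of $u$ and the channel $\kappa$. The last two, and $m$, do not depend on $n$.

**(A-4)** The channel is (1), with $m\ge2$ and $\mathbb E\|u\|^4<\infty$. The variables $\mathbf w_a,\mathbf n_a,\mathbf s_a$ are independent of each other and of everything else, and identically distributed across frames. Moreover $\mathbb E\,\mathbf w\mathbf w^T=\mathbf I$ and $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$. The law of $\mathbf s$ is arbitrary.

### C. Discussion

Assumption (A-4) implies (A-2), because a Gaussian channel with finite input power carries finite information. Assumption (A-1) covers Ornstein–Uhlenbeck rows of any speed, for which the subspace moves at every frame. Outliers may be one-sided, heavy-tailed, dependent within a frame, or in the majority. The case $m\le r$ is allowed.

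This class is not computationally benign in the static setting. Take $r=1$, $m=4$, and rows and coefficients in $\{\pm1\}$. Let $\mathbf s$ be uniform on the integer points of a large box whose coordinate sum is divisible by 4, and add 2 to its first coordinate with small probability. Up to an arbitrarily small total variation error, a frame then reveals only a noisy parity of four rows. Recovering a fixed unknown vector from $O(n)$ sparse noisy parities is conjectured to be hard [18]. This example is not used in the proofs.

## III. Proposed Windowed Tracker

The tracker has a period $h>0$ and an integer window $W$. Let $B_j=((j-1)h,jh]$. Stage $k$ runs at time $kh$. At that stage, a frame from $B_j$ with $j\le k$ has *age* $k-j$, and it is *active* if its age is at most $W$. Every frame $a$ holds a likelihood message $\lambda_{a\to i}$ for each $i\in\partial a$, initially equal to 1.

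### A. Subspace Estimation

Each row tells each of its active frames what its other frames say:

$$\mu_{i\to a}(\cdot)\ \propto\ \mathbb E\Big[\mathbf 1\{u(t_a)\in\cdot\}\prod_{b\ne a:\ i\in\partial b}\lambda_{b\to i}(u(t_b))\ \Big|\ u(0)=u_i(0)\Big]. \tag{2}$$

The expectation is over the path $u$ alone, so it takes one forward–backward pass per row. If normalization fails, the unweighted law is used.

### B. Soft Outlier Rejection

Each active frame then recomputes

$$\lambda_{a\to i}(v_i)=\int\kappa\big(y_a\mid(v_l)_{l\in\partial a}\big)\prod_{l\in\partial a\setminus\{i\}}\mu_{l\to a}(dv_l). \tag{3}$$

For model (1), this averages over coefficients and outlier patterns according to how well they fit the other rows.

**Algorithm 1.** At each stage $k=1,2,\dots$:

1. Compute (2) for all active frames, using the existing likelihood messages.
2. Compute (3) for all active frames.
3. Freeze the messages of frames of age $W$, absorb them into each row's forward filter, and discard those frames.

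At time $\tau\in[kh,(k+1)h)$, the belief $\mu_i$ is given by (2), with $\tau$ in place of $t_a$ and no frame omitted. The *forecast* of $y^*$ is
$$\hat\kappa=\int\kappa(\cdot\mid v_1,\dots,v_m)\prod_{i\le m}\mu_i(dv_i).$$
Under (A-4), the estimate $\hat{\mathbf U}$ has rows $\hat u_i=\int v\,\mathbf 1\{\|v\|\le M\}\,\mu_i(dv)$, where $M$ is a truncation level. Let $\hat{\boldsymbol\Pi}$ be a rank-$r$ orthogonal projector whose range contains that of $\hat{\mathbf U}$.

The algorithm performs $O(m(W+1))$ message updates per frame and stores $O(n)$ messages on average. A message is a function on the state space of one row, and hence a finite vector when that space is finite. Remark 1 treats finite precision in the continuous case.

## IV. Theoretical Analysis

**Theorem 1.** *(Optimal robust tracking): Assume (A-1)–(A-4) and let $\epsilon>0$. There exist $h,W,M$, depending only on $\epsilon$ and the model, such that for every fixed $\tau\ge0$ each of the following has $\limsup_{n\to\infty}$ at most $\epsilon$.*

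1. *The distance to the Bayes estimate,* $\frac1n\mathbb E\|\hat{\mathbf U}-\mathbb E[\mathbf U(\tau)\mid\mathcal D_\tau]\|_F^2$.
2. *The excess subspace error,*
$$\frac1n\mathbb E\|(\mathbf I-\hat{\boldsymbol\Pi})\mathbf U(\tau)\|_F^2-\inf_{\boldsymbol\Pi}\frac1n\mathbb E\|(\mathbf I-\boldsymbol\Pi)\mathbf U(\tau)\|_F^2,$$
*where $\boldsymbol\Pi$ ranges over all rank-$r$ orthogonal projectors computed from $\mathcal D_\tau$.*
3. *The excess probability, over the best rule based on $(\mathcal D_\tau,y^*)$, of misidentifying the outlier support of the test frame. The tracker chooses the most probable support given $y^*$ under the prior $\mu_1\otimes\dots\otimes\mu_m$. For this item only, the characteristic function of $\mathbf s$ must be nonzero on a dense set.*

The last condition holds if $\mathbf s$ is bounded. It also holds if the entries of $\mathbf s$ are independent and each is nonzero with probability below $1/2$.

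**Theorem 2.** *(Optimal forecasting): Assume (A-1)–(A-3) and let $\epsilon>0$. There exist $h$ and $W$ such that, for every fixed $\tau\ge0$,*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathrm{TV}\big(\hat\kappa,\ \mathrm{Law}(y^*\mid\mathcal D_\tau)\big)\le\epsilon.$$

*Proof Sketch.* The observation interval can be shortened by deleting its last $h$ units of data or by revealing its first $h$ units of motion. By stationarity, both remove the same amount of information. Hence the forecasting loss of the Bayes filter is proportional to what the data reveal about the first moments of the motion. The full data reveal at least as much about those moments as the tracker's data do. We show that the tracker obeys nearly the same balance, so the filter's loss is nearly as large as the tracker's. □

We now introduce the objects in this argument and state five lemmas. The full proof of Theorem 2 follows them.

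We may assume that $\kappa$ is symmetric, meaning that permuting its inputs only relabels its output. To arrange this, list each $\partial a$ in a fresh random order and append the restoring permutation to $y_a$. This changes neither the algorithm nor the quantity in Theorem 2.

**Experiments.** An *experiment* is a channel whose input has law $\pi$. Write $A\succeq A'$ if $A'$ is a garbling of $A$, that is, if it can be produced by randomly processing the output of $A$. Let $\top$ denote the identity channel.

Apply experiments $A^1,\dots,A^m$ independently to the independent inputs of $\kappa$, and define
$$\Phi(A^1,\dots,A^m)=I(y;\text{the }m\text{ outputs}).$$
This is symmetric and increasing in each argument. Abbreviate $\Phi(E,A)=\Phi(E,A,\dots,A)$ and $\Phi(A)=\Phi(A,\dots,A)$, so that $\Phi(\top)=I_0$. The corresponding quantity for the Bayes filter is $\Phi_n(\tau)=I(y^*;\mathcal D_\tau)$.

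**Records.** A *profile* assigns an experiment $A_t$ to each $t$ in some interval $(0,kh]$ and is *absent* afterwards. We rank "absent" below every experiment.

The *record* $\mathcal R[A]$ of a path $u$ consists of $u(0)$, the points of a unit-rate Poisson process on $(0,kh]$, and a conditionally independent *mark* at each point $t$. To produce the mark, draw $v_2,\dots,v_m$ independently from $\pi$. Then report $y\sim\kappa(\cdot\mid u(t),v_2,\dots,v_m)$ together with the outputs of $A_t$ on $v_2,\dots,v_m$.

For a record $X$, let $X|_t$ be the experiment with input $u(t)$ and output $X$. Put
$$J(X)=I(u_{[0,h]};X\mid u(0)).$$

The tracker's records are defined recursively from $X^0=u(0)$. For $t\in B_j$, let
$$Z_t^\alpha=X^{j-1+\min(\alpha,W)}|_t\quad\text{if }\alpha\ge0,$$
and let $Z_t^\alpha$ be absent if $\alpha<0$. Given a nonincreasing, eventually negative sequence of ages $\alpha(\cdot)$, let $X[\alpha]$ be the record whose profile equals $Z_t^{\alpha(j)}$ on $B_j$. Finally, set $X^k=X[j\mapsto k-j]$, which involves only $X^0,\dots,X^{k-1}$.

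**Lemma 1.** *(Tree limit and ordering):*

1. *Fix $k$. The data used by $\mu_1,\dots,\mu_m$ after stage $k$, together with the paths of these rows, converge in total variation to $m$ independent copies of $(X^k,u)$. With probability tending to one, $\mu_i$ is the posterior of $u(\tau)$ given the $i$-th copy of $X^k$.*
2. *If $\alpha\ge\alpha'$ pointwise, then $X[\alpha']$ is a garbling of $X[\alpha]$ as an observation of the whole path. If $\alpha(j)\ge\alpha'(j+1)$ for all $j$, then $X[\alpha]|_t\succeq X[\alpha']|_{t+h}$ for $t\ge0$. Also,*

$$X^{k+1}|_t\succeq X^k|_t\succeq X^{k+1}|_{t+h},\qquad Z_t^{\alpha+1}\succeq Z_t^\alpha\succeq Z_{t+h}^\alpha. \tag{4}$$

**Lemma 2.** *(Balance for the Bayes filter): The function $\Phi_n$ is nonincreasing, and for $k\ge1$,*
$$\limsup_{n\to\infty}\Phi_n(kh)\le I_0-\frac mh\,J(X^k).$$

**Lemma 3.** *(Balance for one row): Let $A$ be a profile on $(0,kh]$ with $A_t\succeq A_{t+h}$, and let $E_t\succeq\mathcal R[A]|_t$. For $\theta\in(0,h]$, write $A_{(j)}$ and $E_{(j)}$ for their values at $(j-1)h+\theta$. Then $J(\mathcal R[A])\ge\int_0^hS(\theta)\,d\theta$, where*
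$$S(\theta)=\Phi(\top,A_{(1)})-\Phi(E_{(k)},A_{(k)})-\sum_{j<k}\big[\Phi(E_{(j)},A_{(j)})-\Phi(E_{(j)},A_{(j+1)})\big].$$

To control this sum, we measure experiments on a finite Borel partition of the state space. Let $p_A$ be the random vector of posterior cell probabilities under $A$, and let $F(A)=\mathbb E\|p_A\|^2\in[0,1]$. Call $A$ and $A'$ *$\delta$-close* if some coupling has $\mathbb E\|p_A-p_{A'}\|^2\le\delta$. Two facts will be used repeatedly:

- If $A\succeq A'$, the garbling coupling gives $\mathbb E\|p_A-p_{A'}\|^2=F(A)-F(A')$.
- If $A$ and $A'$ are $\delta^2$-close, then $|F(A)-F(A')|\le2\delta$.

The next lemma says that when all $m$ inputs are revealed in small steps, each contributes an equal share of the information.

**Lemma 4.** *(Equal sharing): For every $\eta>0$ there are a finite partition and a constant $C$ with the following properties.*

1. *Replacing every argument of $\Phi$ by a $\delta$-close experiment changes $\Phi$ by at most $2\eta+C\sqrt\delta$.*
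2. *Let $(A_{(j)})_{j\le k}$ and $(E_{(j)})_{j\le k}$ be decreasing for $\succeq$. Suppose that $E_{(j)}\succeq A_{(j)}$ and $F(E_{(j)})-F(A_{(j+1)})\le\delta$ for $j<k$. Then, whatever the value of $k$,*
$$\sum_{j<k}\big[\Phi(E_{(j)},A_{(j)})-\Phi(E_{(j)},A_{(j+1)})\big]\le\frac{m-1}m\big[\Phi(A_{(1)})-\Phi(A_{(k)})\big]+4m\eta+C\delta.$$

**Lemma 5.** *(A bounded window suffices): Fix a finite partition and $\delta\in(0,1]$. There are $h$ and $W$ with the following properties.*

1. *For every record $X$, the experiments $X|_t$ and $X|_{t'}$ are $\delta^2$-close whenever $|t-t'|\le2h$.*
2. *For every $k\ge1$, there are a nonincreasing $\alpha$, with $\alpha(j)\le k-j$ and $\alpha(k)=0$, and experiments $E_t$ such that the profile $A$ of $X[\alpha]$ satisfies*
$$E_t\succeq X[\alpha]|_t,\quad E_t\succeq A_t,\quad F(E_t)-F(A_t)\le7\delta\qquad(0<t\le kh),$$
$$E_t\succeq E_{t+h},\quad A_t\succeq A_{t+h},\quad F(A_t)-F(A_{t+h})\le2\delta\qquad(0<t\le kh-h).$$

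*Proof of Theorem 2.* Fix $\eta$ and take the partition and $C$ from Lemma 4. Then fix $\delta$ and take $h,W$ from Lemma 5. The number $\gamma=4m\eta+9C\sqrt\delta$ can be made arbitrarily small. Let $k=\lfloor\tau/h\rfloor$ and $\hat\Phi=\Phi(X^k|_\tau)$. We claim that

$$\limsup_n\Phi_n(\tau)\le\hat\Phi+(2m+2)\gamma. \tag{5}$$

Every record contains $u(0)$, so $X|_t$ is $\delta^2$-close to $\top$ for $t\le h$. If $k=0$, this gives $\hat\Phi\ge I_0-\gamma$, which implies (5).

For $k\ge1$, take $\alpha,A,E$ from Lemma 5. Since $A_{(k)}=X^{k-1}|_t\preceq X^k|_t$ at $t=(k-1)h+\theta$, Lemma 4(1) gives
$$\Phi(A_{(1)})\ge I_0-\gamma,\qquad\Phi(E_{(k)},A_{(k)})\le\Phi(A_{(k)})+\gamma,\qquad\Phi(A_{(k)})\le\hat\Phi+\gamma.$$
Use $\Phi(\top,A_{(1)})\ge\Phi(A_{(1)})$ and apply Lemma 4(2) with $9\delta$. This yields
$$S(\theta)\ge\frac1m\big[\Phi(A_{(1)})-\Phi(A_{(k)})\big]-2\gamma\ge\frac1m\big[I_0-\hat\Phi-(2m+2)\gamma\big].$$
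By Lemmas 1 and 3, $J(X^k)\ge J(X[\alpha])\ge\int_0^hS(\theta)\,d\theta$. Lemma 2 now gives (5).

Let $\mathcal N$ be the part of $\mathcal D_\tau$ used by $\mu_1,\dots,\mu_m$. Lemma 1 and lower semicontinuity give $\liminf_nI(y^*;\mathcal N)\ge\hat\Phi$. Hence
$$\limsup_nI(y^*;\mathcal D_\tau\mid\mathcal N)\le(2m+2)\gamma.$$
By Pinsker's inequality, the laws of $y^*$ given $\mathcal D_\tau$ and given $\mathcal N$ are at expected distance at most $\sqrt{(m+1)\gamma}+o(1)$. The second is at expected distance $o(1)$ from $\hat\kappa$, by Lemma 1 and Proposition 1(2) below. □

**Corollary 1.** *Assume (A-1)–(A-4).*

1. *(Minimum error): For every $\tau$, the minimum mean-square error per row converges as $n\to\infty$ to*
$$\inf_{h,W}\ \mathbb E\big\|u(\tau)-\mathbb E[u(\tau)\mid X^{\lfloor\tau/h\rfloor}]\big\|^2.$$
2. *(Slow motion): Given $\epsilon>0$, replace $u(t)$ by $u(vt)$ with $v>0$ small enough. Then some $h,W,M$ give $\limsup_n\frac1n\mathbb E\|(\mathbf I-\hat{\boldsymbol\Pi})\mathbf U(\tau)\|_F^2\le\epsilon$ for every $\tau$.*
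3. *(The start is forgotten): If $I(u(0);u(L))<\infty$ for some $L$, then $I(y^*;\mathbf U(0)\mid\mathcal Y_\tau)\le C'/\tau$, with $C'$ independent of $n$ and $\tau$.*

By the last item, the initial basis has no lasting statistical value for forecasting. Its lasting role is computational.

**Remark 1.** For a single fixed $\tau$, items 1 and 2 of Theorem 1 can be attained with $O(n)$ finite-precision operations. They can also be attained when $\mathbf U(0)$ is observed with sufficiently small Gaussian noise. The constant in $O(n)$ and the admissible noise may depend on $\tau$. See Appendix G.

## V. Conclusions

From a known start and under sparse random sampling, a bounded number of revisions per frame brings robust subspace tracking arbitrarily close to the Bayes filter.

The result has limits. The parameters $h$ and $W$ are not explicit and may be large, and continuous messages may be expensive to represent at high rank. Although $h$ and $W$ do not depend on $\tau$, the dimension $n$ at which the limit becomes accurate may grow with $\tau$. Unknown model parameters, adversarial masks and horizons growing with $n$ are not covered.

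## VI. Appendix

### A. Technical Propositions

We use the chain rule, data processing, and the inequalities of Pinsker and Fano, along with the following standard facts [19], [20].

**Proposition 1.**

1. *Relative entropy is jointly lower semicontinuous under convergence in total variation. Mutual information is the supremum of its values over finite quantizations of either argument.*
2. *If two laws of $(V,S)$ are at total variation distance $\beta$, their conditional laws of $V$ given $S$ are at expected distance at most $2\beta$.*
3. *(Mecke formula): For a Poisson process $\Xi$ with intensity $\nu$ and a function $f\ge0$, we have $\mathbb E\sum_{x\in\Xi}f(x,\Xi\setminus\{x\})=\int\mathbb Ef(x,\Xi)\,\nu(dx)$.*
4. *Let $(V,V')$ be conditionally independent of $S$ given $u$, with $I(u;V\mid V')<\infty$. Then $I(u;V\mid V',S)=I(u;V\mid V')-I(S;V\mid V')$. In particular, this quantity does not increase when $S$ is refined.*

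### B. Proof of Lemma 1

*Part 1.* Expose the frames in $(0,kh]$ that contain rows $1,\dots,m$. Next expose those that contain the newly found rows, and continue for $k$ generations, ignoring row labels. Each row belongs to a unit-rate Poisson process of frames. The number of exposed rows is bounded in probability, so with probability $1-o(1)$ no row is met twice.

The exploration can therefore be coupled with $m$ independent trees in which each row has a fresh Poisson process of frames and each frame has $m-1$ fresh rows. On a tree, (2) and (3) are Bayes' rule for the data that they have used. A frame from $B_j$ was last updated at stage $\min(k,j+W)$, using the row data of the preceding stage. By induction, the data used at the root form $X^k$.

*Part 2.* Records obey two comparison rules.

First, if $A_t\succeq A'_t$ for all $t$, then garbling or deleting marks turns $\mathcal R[A]$ into $\mathcal R[A']$.

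Second, if $A_t\succeq A'_{t+h}$ for all $t$, then $\mathcal R[A]|_t\succeq\mathcal R[A']|_{t+h}$. To see this, note that by the Markov property, $u(0)$ and the marks in $(0,h]$ can be simulated from $u(h)$. By stationarity, $u(h)$ and the later marks form a shifted copy of $\mathcal R[A'_{\cdot+h}]$, to which the first rule applies.

The two rules give the first chain in (4) by induction on $k$. The case $k=0$ is immediate, and each later case compares profiles built from earlier records. The second chain in (4) follows from the definition of $Z$. Applying the two rules once more gives the statements about $X[\alpha]$. All these garblings are explicit and measurable in $t$. □

### C. Proof of Lemma 2

As an observation of $\mathbf U(s+s')$, the data $\mathcal D_{s+s'}$ are a garbling of $\mathbf U(s')$ and the frames in $(s',s+s']$. Stationarity gives $\Phi_n(s+s')\le\Phi_n(s)$.

Let $\mathcal I(\tau)=I(\mathbf U_{[0,\tau]};\mathcal Y_\tau\mid\mathbf U(0))$. Apply the chain rule to the frames in order of arrival. Their times and lists are independent of $\mathbf U$, and a frame at time $s$ contributes $I_0-\Phi_n(s)$ on average. By the Mecke formula,

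$$\mathcal I(\tau)=\frac nm\int_0^\tau\big(I_0-\Phi_n(s)\big)\,ds. \tag{6}$$

Now apply the chain rule to the path instead. The Markov property and stationarity give
$$\mathcal I(\tau)=I(\mathbf U_{[0,h]};\mathcal Y_\tau\mid\mathbf U(0))+\mathcal I(\tau-h).$$
Given $\mathbf U(0)$, the row paths are independent, so the first term is at least the sum of its single-row versions. The other initial values are independent of the path of row 1. With $\tau=kh$, we obtain
$$\frac hm\big(I_0-\Phi_n(kh)\big)\ge\frac{\mathcal I(kh)-\mathcal I(kh-h)}n\ge I\big((u_1)_{[0,h]};\mathcal D_{kh}\mid u_1(0)\big).$$
Restrict $\mathcal D_{kh}$ to the data used by $\mu_1$. Lemma 1 and lower semicontinuity show that the right side has limit inferior at least $J(X^k)$. □

### D. Proof of Lemma 3

Put $G[A]=I(u;\mathcal R[A]\mid u(0))$, which is at most $khI_0$. Applying the chain rule to the path as above gives
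$$J(\mathcal R[A])=G[A]-G[A_{\cdot+h}].$$

Realize both records on the same Poisson points, and condition on these points. Let $V_l$ be the marks for $A$. Since $A_t\succeq A_{t+h}$, the marks $V_l'$ for the shifted profile can be taken to be garblings of the $V_l$. They are constant in $B_k$. By Proposition 1(4),
$$G[A]-G[A_{\cdot+h}]=\mathbb E\sum_lI(u;V_l\mid V_{<l},V',u(0))\ge\mathbb E\sum_lI(u;V_l\mid V_l',V_{\ne l},u(0)).$$

By the Mecke formula, the right side equals
$$\int_0^{kh}I\big(u(t);V\mid V',\mathcal R[A]\big)\,dt,$$
where $(V,V')$ is an additional pair of marks at time $t$. Replacing $\mathcal R[A]|_t$ by $E_t$ cannot increase the integrand, which becomes $I(u(t);V\mid E_t)-I(u(t);V'\mid E_t)$.

The $m$ inputs of a frame are independent, so
$$I(u(t);V\mid E_t)=\Phi(\top,A_t)-\Phi(E_t,A_t).$$
The same identity holds for $V'$ with $A_{t+h}$ in place of $A_t$, except in $B_k$, where its information is zero. Sum over $t=(j-1)h+\theta$ for $j=1,\dots,k$. The terms containing $\top$ telescope, and the sum is $S(\theta)$. □

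### E. Proof of Lemma 4

*Stage I: A finite substitute for the channel.* Write $\mathbf u=(u_1,\dots,u_m)$. Choose a finite quantization $\bar y$ of $y$ with $I(\mathbf u;\bar y)\ge I_0-\eta/3$.

Average the conditional law of $\bar y$ over products of cells of a finite partition, and mix in a little of the uniform law. This defines a channel $\mathbf u\mapsto y'$ that depends only on the cells and whose probabilities are bounded below. By martingale convergence, it approximates the channel to $\bar y$ arbitrarily well in $L^1$.

Couple $y'$ maximally with $\bar y$ given $\mathbf u$. By Fano's inequality, we can arrange that $H(y'\mid\bar y)$ and $H(\bar y\mid y')$ are at most $\eta/3$. Then $I(\mathbf u;y,y')\le I_0+\eta/3$ and $I(\mathbf u;y')\ge I_0-2\eta/3$. Consequently

$$I(\mathbf u;y\mid y')\le\eta,\qquad I(\mathbf u;y'\mid y)\le\eta. \tag{7}$$

For $\sigma$-fields $\mathcal F\subset\mathcal F'$ generated by experiments on $\mathbf u$, the chain rule gives

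$$I(y;\mathcal F'\mid\mathcal F)-I(y';\mathcal F'\mid\mathcal F)=I(y;\mathcal F'\mid\mathcal F,y')-I(y';\mathcal F'\mid\mathcal F,y). \tag{8}$$

Sum (8) over disjoint increments of one filtration. By (7), each of the two sums on the right lies in $[0,\eta]$. Thus replacing $y$ by $y'$ changes the sum by at most $\eta$, regardless of the number of increments.

In particular, this replacement changes $\Phi$ by at most $\eta$. The posterior law of $y'$ is multilinear in the $m$ cell posteriors and bounded below, so its entropy is a Lipschitz function of them. This proves part 1.

*Stage II: Chain sums.* Fix a slot $\nu\in\{1,\dots,m\}$. Assign to every other slot one of the three sequences $(A_{(j+1)})_j$, $(A_{(j)})_j$ and $(E_{(j)})_j$. The associated *chain sum* adds, over $j<k$, the increase in $\Phi$ when slot $\nu$ is improved from $A_{(j+1)}$ to $A_{(j)}$ while the other slots hold their $j$-th experiments.

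Let $\Sigma_0$ be the chain sum in which all other slots hold $A_{(j+1)}$. By symmetry it does not depend on $\nu$. We claim that every chain sum is within $e=2\eta+C_0\delta$ of $\Sigma_0$, where $C_0$ depends only on the channel to $y'$.

Realize each decreasing sequence by successive garblings. Reading $j$ downwards, the terms of a chain sum are disjoint increments of one filtration. By Stage I, we may pass to $y'$ in both sums at a total cost of $2\eta$.

Now lower the other slots to $A_{(j+1)}$ one at a time, and consider the $j$-th term. Let $V$ be the fine output in slot $\nu$, and let $T$ be the fine output in the slot being lowered. Let $\mathcal B$ contain their two coarse outputs and the outputs in all remaining slots. Since $V$ and $T$ are independent given $\mathcal B$, the term changes by
$$I(y';V\mid\mathcal B,T)-I(y';V\mid\mathcal B)=I(V;T\mid y',\mathcal B).$$

Let $q_{11},q_{10},q_{01},q_{00}$ be the conditional probabilities of a value of $y'$ given $\mathcal B$ and, respectively, both of $V$ and $T$, only $V$, only $T$, and neither. Put $\tilde q=q_{10}q_{01}/q_{00}$. Both $\tilde q$ and $q_{11}$ have conditional mean $q_{00}$ given $\mathcal B$. The inequality $\log x\le x-1$ therefore gives
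$$I(V;T\mid y',\mathcal B)=\mathbb E\sum_{y'}q_{11}\log\frac{q_{11}}{\tilde q}\le\mathbb E\sum_{y'}\frac{(q_{11}-\tilde q)^2}{\tilde q}.$$
Moreover,
$$q_{11}-\tilde q=(q_{11}-q_{10}-q_{01}+q_{00})-\frac{(q_{10}-q_{00})(q_{01}-q_{00})}{q_{00}}.$$

Let $\xi$ and $\zeta$ be the differences between the fine and coarse cell posteriors in the two slots. By multilinearity and the lower bound on probabilities, the last expression is $O(\|\xi\|\|\zeta\|)$. The vectors $\xi$ and $\zeta$ are independent, with
$$\mathbb E\|\xi\|^2=F(A_{(j)})-F(A_{(j+1)}),\qquad\mathbb E\|\zeta\|^2\le\delta.$$
The change in the $j$-th term is thus $O\big(\delta\,[F(A_{(j)})-F(A_{(j+1)})]\big)$. These bounds telescope to $O(\delta)$, which proves the claim.

*Stage III: Counting slots.* Improving the slots one at a time writes $\Phi(A_{(1)})-\Phi(A_{(k)})$ as a sum of $m$ chain sums. It is therefore at least $m(\Sigma_0-e)$. In the same way, the left side of part 2 is a sum of $m-1$ chain sums, so it is at most $(m-1)(\Sigma_0+e)$. Eliminating $\Sigma_0$ proves part 2. □

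### F. Proof of Lemma 5

*Stage I: The period.* Let $\rho(s)$ be the probability that $u(s)$ and $u(0)$ lie in different cells. Approximate the cell indicators in $L^1(\pi)$ by bounded continuous functions. Stationarity and right-continuity then show that $\rho(s)\to0$ as $s\to0$.

By Jensen's inequality, $X|_t$ and $X|_{t'}$ are $2\rho(|t-t'|)$-close. Choose $h$ with $2\rho(s)\le\delta^2$ for all $s\le2h$. This proves part 1.

*Stage II: Distant marks matter little.* Choose $L$ with $4\beta(L)\le\delta^2/2$. Then choose an integer $R$ with $(1-e^{-L})^{\lfloor Rh/L\rfloor}\le\delta^2/2$. We claim that deleting all marks after $B_{j+R}$ lowers $F(X|_{jh})$ by at most $\delta^2$, for every record $X$.

Condition on the Poisson points. Except with probability $\delta^2/2$, the interval $(jh,(j+R)h]$ contains a point-free gap of length $L$. By the Markov property, the variables on the two sides of the gap have a joint law within $\beta(L)$ of the product law. Proposition 1(2) shows that ignoring everything after the gap changes the cell posterior of $u(jh)$ by at most $4\beta(L)$ in expected $\ell_1$ norm. The same bound holds in expected squared Euclidean norm. Deleting fewer marks loses no more, and the claim follows.

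*Stage III: Choosing the ages.* Set $W=R+1+\lceil2R/\delta^2\rceil$. Define a sequence $b$ starting from $b(1)=W-R-1$. Call $j$ *steep* if $b(j)\ge0$ and

$$F\big(Z_{jh}^{b(j)+R+1}\big)-F\big(Z_{jh}^{b(j)}\big)>\delta^2. \tag{9}$$

Let $b(j+1)=b(j)-1$ if some index in $(j-R,j]$ is steep, and let $b(j+1)=b(j)$ otherwise. A steep index $j$ thus forces $b(j+s)=b(j)-s$ for $0\le s\le R$, and every decrease arises in this way.

We check that $b$ stays nonnegative. Let $j_1$ be the first steep index. Let $j_{l+1}$ be the first steep index with $b(j_{l+1})\le b(j_l)-R-1$. By (4),
$$F\big(Z_{j_{l+1}h}^{b(j_{l+1})+R+1}\big)\le F\big(Z_{j_lh}^{b(j_l)}\big).$$
Hence the gaps (9) at $j_1,j_2,\dots$ occupy non-overlapping subintervals of $[0,1]$, and there are fewer than $\delta^{-2}$ of them.

Every steep index before $j_{l+1}$ has $b\ge b(j_l)-R$. Therefore $b\ge b(j_l)-2R$ up to and including $j_{l+1}$, or forever if $j_l$ is the last selected index. It follows that $b\ge b(1)-2R/\delta^2\ge0$.

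Put $\alpha(j)=\min\{b(j),k-j\}$ and $c_j=j+\alpha(j)$. Then $\alpha$ is nonincreasing, $c$ is nondecreasing and $\alpha(k)=0$. For each $j\le k$, at least one of the following holds:

- **(I)** $c_{j+R}=c_j$.
- **(II)** $\alpha(j)=b(j)$ and $j$ is not steep.

Indeed, (I) holds if $\alpha(j)=k-j$, and it also holds if $j$ is steep.

*Stage IV: The experiments.* For $t\in B_j$ with $j\le k$, we have $A_t=X^{c_j-1}|_t$. Define
$$E_t=X[\alpha_j]|_t,\qquad\alpha_j(i)=\max\{\alpha(i),\,c_j-1-i\}.$$
By Lemma 1, $E_t$ dominates both $X[\alpha]|_t$ and $A_t$. Since $\alpha_j(i)\ge\alpha_{j+1}(i+1)$, it also dominates $E_{t+h}$. The relation $A_t\succeq A_{t+h}$ follows from (4).

Because $c_{j+1}\ge c_j$, we have $A_{t+h}\succeq X^{c_j-1}|_{t+h}$. Part 1 then gives $F(A_t)-F(A_{t+h})\le2\delta$.

It remains to compare $E_t$ with $A_t$. For $i\le j+R$ we have $\alpha_j(i)\le c_{j+R}-i$. Stage II therefore gives
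$$F(E_{jh})\le\delta^2+F(X^{c_{j+R}}|_{jh}).$$
In case (I), use (4) and part 1:
$$F(X^{c_j}|_{jh})\le F(X^{c_j-1}|_{(j-1)h})\le F(A_{jh})+2\delta.$$
In case (II), use $c_{j+R}\le c_j+R$ and $\alpha(j)+R+1\le W$:
$$F(X^{c_{j+R}}|_{jh})\le F\big(Z_{jh}^{\alpha(j)+R+1}\big)\le F(A_{jh})+\delta^2.$$
In both cases $F(E_{jh})-F(A_{jh})\le3\delta$. Moving from $jh$ to any $t\in B_j$ changes each term by at most $2\delta$, which gives the bound $7\delta$. □

### G. Proof of Theorem 1 and Remark 1

We suppress $\tau$. All choices below depend only on the model and on $\epsilon$, because $u(\tau)$ has law $\pi$. Let $\epsilon_0$ be the accuracy in Theorem 2, which is chosen last.

*From forecasts to inner products.* Put $\mathbf z=\mathbf n+\mathbf s$ and $\chi_\pm=\mathbb E\,e^{\mathrm i\omega(z_1\pm z_2)}$. Both numbers are nonzero for small $\omega>0$. The bounded function
$$\varphi(y)=\frac1{2\omega^2}\,\mathrm{Re}\left[\frac{e^{\mathrm i\omega(y_1-y_2)}}{\chi_-}-\frac{e^{\mathrm i\omega(y_1+y_2)}}{\chi_+}\right]$$
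satisfies
$$\mathbb E[\varphi(y^*)\mid\mathbf U]=g_\omega:=\omega^{-2}\,\mathbb E_{\mathbf w}\big[\sin(\omega u_1^T\mathbf w)\sin(\omega u_2^T\mathbf w)\big].$$
Since $|g_\omega|\le\|u_1\|\|u_2\|$, dominated convergence gives $g_\omega\to u_1^Tu_2$ in $L^2$ as $\omega\to0$.

Let $u^M=u\,\mathbf 1\{\|u\|\le M\}$ and $g^M=(u_1^M)^Tu_2^M$. The tracker's expectation of $g^M$ is $\hat u_1^T\hat u_2$. By Theorem 2, Lemma 1 and Jensen's inequality,
$$\big\|\mathbb E[u_1^Tu_2\mid\mathcal D]-\hat u_1^T\hat u_2\big\|_{L^2}\le\|u_1^Tu_2-g_\omega\|_{L^2}+2\|\varphi\|_\infty\sqrt{\epsilon_0}+\|g_\omega-g^M\|_{L^2}+o(1).$$
Choose $M$ large and $\omega$ small, and then choose $\epsilon_0$. Rows are exchangeable, and diagonal entries are negligible by the fourth-moment assumption. For any prescribed $\epsilon_1>0$, we thus obtain

$$\limsup_n\frac1{n^2}\mathbb E\big\|\mathbb E[\mathbf U\mathbf U^T\mid\mathcal D]-\hat{\mathbf U}\hat{\mathbf U}^T\big\|_F^2\le\epsilon_1^2. \tag{10}$$

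*Item 2.* By (10), uniformly over rank-$r$ projectors computed from $\mathcal D$,

$$\frac1n\Big|\mathbb E\|\boldsymbol\Pi\mathbf U\|_F^2-\mathbb E\|\boldsymbol\Pi\hat{\mathbf U}\|_F^2\Big|\le\sqrt r\,\epsilon_1+o(1). \tag{11}$$

The projector $\hat{\boldsymbol\Pi}$ maximizes $\|\boldsymbol\Pi\hat{\mathbf U}\|_F$. Its excess error is therefore at most $2\sqrt r\,\epsilon_1+o(1)$.

*Item 1.* Let $\bar{\mathbf U}=\mathbb E[\mathbf U\mid\mathcal D]$. Apply (11) to a projector whose range contains that of $\bar{\mathbf U}$. Jensen's inequality gives
$$\mathbb E\|\bar u_1\|^2\le\mathbb E\|\hat u_1\|^2+\sqrt r\,\epsilon_1+o(1).$$
We also have $\mathbb E\,\bar u_1^T\hat u_1=\mathbb E\,u_1^T\hat u_1$, and Lemma 1 gives $\mathbb E\,(u_1^M)^T\hat u_1=\mathbb E\|\hat u_1\|^2+o(1)$. Expanding the square,
$$\mathbb E\|\bar u_1-\hat u_1\|^2\le\sqrt r\,\epsilon_1+2\|u-u^M\|_{L^2}\|u\|_{L^2}+o(1),$$
which can be made smaller than $\epsilon$.

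*Item 3.* Let $\boldsymbol\ell$ be the clean part of the test frame. Since $\mathbf s$ is independent of everything else, it suffices to show that the filter and the tracker assign nearly the same law to $\boldsymbol\ell+\mathbf n$. The excess error probability is at most twice the expected total variation distance between those laws.

Consider the functions $e^{\mathrm i\boldsymbol\omega^T\boldsymbol\ell}$ with $\mathbb E\,e^{\mathrm i\boldsymbol\omega^T\mathbf z}\ne0$. These frequencies are dense, so by Fourier uniqueness the functions span a dense subspace of $L^1(\mathrm{Law}(\boldsymbol\ell))$. Let $\phi$ be the density of $\mathbf n$. Approximating first by simple functions of $\boldsymbol\ell$, we find finitely many such frequencies $\boldsymbol\omega_l$ and functions $f_l\in L^1(\mathbb R^m)$ with
$$\mathbb E\Big\|\phi(\cdot-\boldsymbol\ell)-\sum_le^{\mathrm i\boldsymbol\omega_l^T\boldsymbol\ell}f_l\Big\|_{L^1}\le\epsilon_1.$$
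The norm inside is a bounded function of $\boldsymbol\ell$. By Lemma 1, its average under the tracker's law is also at most $\epsilon_1+o(1)$.

Each exponential is the conditional mean of a bounded function of $y^*$ given $\boldsymbol\ell$, so Theorem 2 applies to it. The two densities are therefore at expected $L^1$ distance at most $2\epsilon_1+O(\epsilon_0)+o(1)$. This proves item 3.

*Remark 1.* The arguments for items 1 and 2 tolerate a bounded, identically applied change to each $\hat u_i$ that is small in $L^2$.

For fixed $\tau$, the estimate $\hat u_i$ is, in the limit, a bounded measurable function of an almost surely finite tree. It can be approximated in $L^2$ by a finite table that reads finitely many digits and returns zero on trees above a fixed size. This costs $O(1)$ operations per row.

For a noisy start, couple the initial noises along Brownian motions. As their variance decreases to zero, the posterior mean of $u^M$ on the tree converges in $L^2$ to its value under the exact start, by martingale convergence. □

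### H. Proof of Corollary 1

*Part 1.* By Lemma 1, the tracker's error per row tends to $\mathbb E\|u(\tau)-\mathbb E[u^M(\tau)\mid X^k]\|^2$. Letting $M\to\infty$ gives the upper bound. Theorem 1(1) and the orthogonality of conditional expectation give the lower bound.

*Part 2.* Take $\eta$ and the partition from Lemma 4, and let $N$ be its number of cells. Reveal the cell of every row at times $T,2T,\dots$ up to $\tau$. This information has entropy at most $(n\tau/T)\log N$.

If $v$ is small enough, the most recently known cell is so close to $\top$ that Lemma 4(1) bounds the remaining contribution of each frame by $3\eta$. Thus
$$\mathcal I(\tau)\le\frac{n\tau}T\log N+\frac{n\tau}m\,3\eta.$$
Let $\tau\to\infty$ in (6) and use the monotonicity of $\Phi_n$. For all $n$ and $s$,
$$I_0-\Phi_n(s)\le\frac{m\log N}T+3\eta,$$
which can be made arbitrarily small.

The left side is $I(\mathbf U(s);y^*\mid\mathcal D_s)$. Pinsker's inequality and the function $\varphi$ from Appendix G then show that $\mathbb E[u_1^Tu_2\mid\mathcal D_s]$ is close to $u_1^Tu_2$ in $L^2$. Combine this with (10) and the inequality
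$$\|(\mathbf I-\hat{\boldsymbol\Pi})\mathbf U\|_F^2\le\sqrt r\,\|\mathbf U\mathbf U^T-\hat{\mathbf U}\hat{\mathbf U}^T\|_F.$$

*Part 3.* Put $\Delta(s)=I(y^*;\mathbf U(0)\mid\mathcal Y_s)=\Phi_n(s)-I(y^*;\mathcal Y_s)$. The subtracted term is nondecreasing by stationarity, so $\Delta$ is nonincreasing. As in (6),
$$\frac nm\,\tau\,\Delta(\tau)\le\frac nm\int_0^\tau\Delta(s)\,ds=I(\mathbf U(0);\mathcal Y_\tau)\le n\,I(u(0);u(L))+\frac nmLI_0.$$
In the last step, the first term bounds the information in the frames after time $L$. The second bounds the additional information in the earlier frames. □

## References

[1] L. T. Thanh, N. V. Dung, N. Linh Trung, and K. Abed-Meraim, "Robust subspace tracking with missing data and outliers: Novel algorithm and performance guarantee," technical report, 2020.

[2] T. Lesieur, F. Krzakala, and L. Zdeborová, "Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications," arXiv:1701.00858.

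[3] L. Balzano, R. Nowak, and B. Recht, "Online identification and tracking of subspaces from highly incomplete information," in *Proc. Allerton*, 2010.

[4] Y. Chi, Y. C. Eldar, and R. Calderbank, "PETRELS: Parallel subspace estimation and tracking by recursive least squares from partial observations," *IEEE Trans. Signal Process.*, 2013.

[5] J. He, L. Balzano, and A. Szlam, "Incremental gradient on the Grassmannian for online foreground and background separation in subsampled video," in *Proc. CVPR*, 2012.

[6] P. Narayanamurthy, V. Daneshpajooh, and N. Vaswani, "Provable subspace tracking from missing data and matrix completion," arXiv:1810.03051.

[7] C. Wang, Y. C. Eldar, and Y. M. Lu, "Subspace estimation from incomplete observations: A high-dimensional analysis," arXiv:1805.06834.

[8] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," arXiv:1902.03223.

[9] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705.

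[10] K. Murphy and Y. Weiss, "The factored frontier algorithm for approximate inference in DBNs," in *Proc. UAI*, 2001.

[11] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," *Phys. Rev. X*, 2016.

[12] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," *IEEE Trans. Inf. Theory*, 2024.

[13] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, 2013.

[14] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, 2014.

[15] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

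[16] A. R. Iyengar, P. H. Siegel, R. Urbanke, and J. K. Wolf, "Windowed decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, 2013.

[17] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[18] M. Alekhnovich, "More on average case vs approximation complexity," in *Proc. FOCS*, 2003.

[19] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
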